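\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tletr}{{\tt letrec}}
\newcommand{\tin}{{\tt in}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Codim}{\mathit{Codim}}
\newcommand{\Mat}{\mathit{Mat}}
\newcommand{\flip}{\mathit{flip}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Nominal Unification with Recursive Let Requires Nearly Quadratic Nondeterministic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal unification of higher-order expressions with a recursive let is known to be NP-complete. We prove, without any complexity assumption, that it cannot be decided in nondeterministic time $O(n^{2-\eps})$ for any $\eps>0$. The reason is that fixpoint equations compress computations: every language in $\NTIME(n^k)$, $k\ge 2$, reduces to letrec unification in time $O(n^{k/2+\eps})$. One equation suffices, in which every letrec has just two (unused) bindings. The same bound holds for nominal unification with a commutative symbol. Consequently, neither problem has an $O(n^{2-\eps})$-time many-one reduction to SAT or to nominal letrec matching of plain expressions.
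\end{abstract}
Keywords: Nominal unification, recursive let, commutativity, fixpoint equations, unconditional lower bounds

\section{Introduction}

Nominal unification solves equations between expressions with binders up to $\alpha$-equivalence \cite{UPG04}. It is decidable in quadratic time \cite{LV10}. Schmidt-Schau{\ss}, Kutsia, Levy and Villaret \cite{SKLV16} extended it to the recursive let of functional languages. Their algorithm {\sc LetrecUnify} runs in nondeterministic polynomial time, and they showed that both unification and matching are NP-complete. The journal version, with Kutz, adds atom variables and a study of garbage-free expressions \cite{SKLVK22}. Nominal unification with commutative function symbols (nominal C-unification) is NP-complete as well \cite{ACFN17}.

The most intricate part of {\sc LetrecUnify} concerns fixpoint equations $X\doteq\pi\cdot X$. Since the bindings of a letrec are unordered, these equations do not reduce to freshness constraints. The algorithm keeps generators of a permutation group for each variable, and its rule (FPS) shifts all of them into subexpressions. Thus a single letrec of the input may be decomposed once per generator, each time with a new nondeterministic choice. Matching of plain expressions needs none of this, and it has certificates that can be checked in quasi-linear time.

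We ask whether a better unification algorithm could avoid this overhead. NP-hardness, which is the best lower bound that we know of in the literature, does not answer the question: it is compatible with a nondeterministic linear-time algorithm, and with a linear-time translation into SAT. We show that a nearly quadratic cost is unavoidable, for every algorithm and every representation of unifiers.

The main idea is to regard the symmetry group of an unknown expression as its value. With $O(N)$ symbols, we force this group to describe an $N\times N$ matrix over the two-element field $\FF$, and leave all $N^2$ entries free. Another $O(N)$ symbols assert that one such matrix is the sum or the product of two others. Polylogarithmically many matrix equations then check a computation of length $N^{2-\eps}$, and the nondeterministic time hierarchy theorem \cite{Cook73} gives the bound.

Several ingredients come from elsewhere. Hierarchy theorems were used to obtain polynomial lower bounds for games by Adachi, Iwata and Kasai \cite{AIK84}. Grandjean \cite{Gra90} showed that an NP-complete problem on automata is not in deterministic linear Turing time. Expressing ring operations by incidences of subspaces goes back to von Staudt and von Neumann \cite{vN60}. Our parity expressions follow the symmetric sets that Dawar, Richerby and Rossman \cite{DRR08} built for the graphs of \cite{CFI92}. That one matrix product contains $N^{2-o(1)}$ independent scalar products is due to Strassen \cite{Str87}; we use the version based on the constructions of Behrend \cite{Beh46} and of Ruzsa and Szemer\'edi \cite{RS78} (see \cite{AB23} for the connection). Computing on long bit vectors \cite{PS76} and checking a run by sorting and routing its transcript \cite{GS89,PS94} are standard. Our contribution is the linear-size encoding of unknown matrices by fixpoint equations, and its combination with these tools.

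{\em Results}: Every language in $\NTIME(n^k)$, $k\ge2$, reduces to nominal letrec unification, and to nominal C-unification, in time $O(n^{k/2+\eps})$ (Theorem~\ref{thm:compress}). Neither solvability nor unsolvability of these problems is in $\NTIME(n^{2-\eps})$ (Theorem~\ref{thm:lower}), which separates them from SAT and from plain letrec matching (Corollary~\ref{cor:separation}). The construction uses unused bindings, so it does not cover garbage-free expressions. In the other direction, letrec unification is decidable in nondeterministic time $n^4(\log n)^{O(1)}$ and in deterministic time $2^{O(n^2\log n)}$ (Theorem~\ref{thm:upper}). Lowering the exponent $2$ in the latter bound, or the exponent $k/2$ in the reduction, would improve on exhaustive search for arbitrary nondeterministic computations (Corollary~\ref{cor:search}).

\section{Expressions, Problems, and Machines}

We use the language of \cite{SKLV16}:
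\[
e ::= a \mid X \mid \pi\cdot X \mid \lambda a.e \mid (f~e_1\ldots e_{\mathit{ar}(f)}) \mid (\tletr~a_1.e_1;\ldots;a_h.e_h~\tin~e).
\]
Here $a$ is an atom, $X$ is a variable, and $\pi$ is a finite permutation of atoms, written as a list of swappings. The expression $\pi\cdot X$ is a {\em suspension}, and $\dom(\pi)$ is the set of atoms moved by $\pi$. The atoms $a_i$ of a letrec are distinct and are bound in all its subexpressions. The signature contains a constant $\nil$ and a pairing symbol; tuples are nested pairs. For a ground (variable-free) expression $e$, the set of free atoms is $\FA(e)$, and $a\#e$ means $a\notin\FA(e)$.

The congruence $\sim$ on ground expressions is generated by renaming bound atoms and reordering bindings. It has the following description \cite[Def.~3.1]{SKLVK22}. Equivalent expressions have the same top symbol, and applications are compared argument by argument. We have $\lambda a.s\sim\lambda b.t$ iff $a\#\lambda b.t$ and $s\sim(a~b)\cdot t$. Finally,
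\[
(\tletr~a_1.s_1;\ldots;a_h.s_h~\tin~s_0)\sim(\tletr~b_1.t_1;\ldots;b_h.t_h~\tin~t_0)
\]
iff all $a_i$ are fresh for the right side, and $s_i\sim\tau\cdot t_{\kappa(i)}$ holds for $i=0,\ldots,h$, for some permutation $\kappa$ of the indices with $\kappa(0)=0$ and some permutation $\tau$ of $\{a_1,\ldots,a_h,b_1,\ldots,b_h\}$ with $\tau(b_{\kappa(i)})=a_i$. We call this the {\em decomposition criterion}. The relation $\sim$ is preserved by permutations, and $\pi\cdot e\sim e$ whenever $\dom(\pi)\cap\FA(e)=\emptyset$.

\begin{definition}
A {\em unification problem} is a finite set of equations $s\doteq t$ and freshness constraints $a\#e$. A {\em solution} is a ground substitution $\rho$ (which may capture atoms) with $s\rho\sim t\rho$ and $a\#e\rho$ for all of them. A problem is {\em simple} if it is a single equation without suspensions, in which every letrec has the form $(\tletr~c.X;c'.Y~\tin~\nil)$ for two fixed atoms $c,c'$.
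\end{definition}

In {\em nominal C-unification} \cite{ACFN17} there is no letrec. Instead, $\sim$ includes the commutativity of some binary symbols. Here too a solvable problem has a ground solution, obtained by replacing the remaining variables by a constant.

The {\em size} $S$ of a problem is its number of symbols, including those in permutations. Its {\em length} $n$ is its number of bits. We have $S\le n$, and $n=O(S\log S)$ after renaming. Expressions are written out as trees.

$\NTIME(n^k)$ is the class of languages accepted by nondeterministic multitape Turing machines in time $O(n^k)$. We write $\tO(T)$ for $T(\log T)^{O(1)}$. Reductions are deterministic and many-one. We need two facts.
\begin{itemize}
\item If $1\le k'<k$, then $\NTIME(n^{k'})\subsetneq\NTIME(n^k)$ \cite{Cook73}.
\item Nondeterministic time $\tO(n)$ is the same class on multitape Turing machines and on random access machines with logarithmic cost \cite{GS89}. By padding, this extends to time $\tO(n^k)$ for rational $k\geq 1$.
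\end{itemize}

\section{Matrix Equations as Unification Problems}\label{sec:matrix}

\begin{definition}
A {\em matrix system} of dimension $N$ is a finite set of constraints
\[
A=D,\qquad BA=C,\qquad A+B=C.
\]
The unknowns $A,B,C$, which need not be distinct, range over $N\times N$ matrices over $\FF$. A constant $D$ is given by listing the positions of the ones in each row. The {\em size} of the system is $N$ times the number of constraints, plus the total number of ones in the constants.
\end{definition}

Note that a constraint is charged only $N$, although an unknown has $N^2$ entries. The goal of this section is a translation into unification that is linear in this size.

\subsection{Unordered Pairs and Stabilizers}

Call a ground expression {\em clean} if $c$ and $c'$ are not free in it. Put
\[
s*t := (\tletr~c.s;c'.t~\tin~\nil).
\]
For clean expressions, the decomposition criterion gives
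\begin{equation}\label{eq:pair}
s*t\sim s'*t' \iff (s\sim s'\text{ and }t\sim t')\text{ or }(s\sim t'\text{ and }t\sim s').
\end{equation}
In the problems below, every variable $X$ tacitly carries the constraints $c\#X$ and $c'\#X$. Expressions are built from variables, suspensions and other atoms by pairing and $*$, and all permutations fix $c$ and $c'$. Hence all values are clean, and $\pi\cdot(s*t)=(\pi\cdot s)*(\pi\cdot t)$. Every use of a construction has its own auxiliary variables.

Let $W=\FF^N$ and $V=W^4$. We write $v=(v^1,v^2,v^3,v^4)$ for the four blocks of $v\in V$, and $I=\{1,\ldots,4\}\times\{1,\ldots,N\}$ for the set of coordinates. Take distinct atoms $p_i,q_i$ for $i\in I$, and identify $v$ with the product of the swappings $(p_i~q_i)$ with $v_i=1$. Addition in $V$ is then composition of permutations. For a clean expression $e$, the {\em stabilizer}
\[
\St(e)=\{v\in V\mid v\cdot e\sim e\}
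\]
is a subspace of $V$. The stabilizer of a tuple is the intersection of the stabilizers of its components. Since $V$ is abelian, $\St(v\cdot e)=\St(e)$. Since $v+v=0$, it follows from (\ref{eq:pair}) that
\begin{equation}\label{eq:grow}
\St(e*(v\cdot e))\supseteq\St(e)\cup\{v\}.
\end{equation}

\begin{definition}
The expression $e$ {\em represents} the matrix $A$ if
$\St(e)=\{v\in V\mid v^2=Av^1\}$.
\end{definition}

For distinct $\mu,\nu\in\{1,\ldots,4\}$, fix a permutation $\sigma$ of $\{1,\ldots,4\}$ with $\sigma(1)=\mu$ and $\sigma(2)=\nu$. Let it act on the atoms $p_i,q_i$ by changing their block numbers, and put $e^{\mu\nu}:=\sigma\cdot e$. This takes $O(N)$ swappings. The permutation $\sigma^{-1}v\sigma$ is the vector $(v^{\sigma(1)},\ldots,v^{\sigma(4)})$. Therefore, if $e$ represents $A$, then
\begin{equation}\label{eq:move}
\St(e^{\mu\nu})=\{v\in V\mid v^\nu=Av^\mu\}.
\end{equation}

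\subsection{Three Constructions}

The first construction tests that a stabilizer is large, without naming any of its elements. For an expression $s$ and $h\le 4N$, let $\Codim_h(s)$ consist of
\[
Z_0\doteq s,\qquad Z_j\doteq Z_{j-1}*Y_j\ \ (1\le j\le h),\qquad Z_h\doteq(p_i~q_i)\cdot Z_h\ \ (i\in I).
\]
Apart from $s$, it has size $O(N)$.

\begin{lemma}\label{lem:codim}
An assignment $\rho$ of clean expressions to the variables of $s$ extends to a solution of $\Codim_h(s)$ iff $\St(s\rho)$ has codimension at most $h$ in $V$.
\end{lemma}
\begin{proof}
Let $z_j,y_j$ be the values of $Z_j,Y_j$ in a solution. By (\ref{eq:pair}), every element of $\St(z_j)$ maps the $\sim$-class of $z_{j-1}$ to itself or to the class of $y_j$. So this orbit has at most two elements, and $\St(z_j)\cap\St(z_{j-1})$ has index at most two in $\St(z_j)$. Hence $\dim\St(z_{j-1})\ge\dim\St(z_j)-1$. The fixpoint equations say that $\St(z_h)=V$, and so $\dim\St(z_0)\ge4N-h$.

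Conversely, choose $v_1,\ldots,v_h$, possibly zero, which together with $\St(s\rho)$ span $V$. Put $z_0=s\rho$, $y_j=v_j\cdot z_{j-1}$ and $z_j=z_{j-1}*y_j$. Then $\St(z_h)=V$ by (\ref{eq:grow}). \qed
\end{proof}

The second construction provides an unknown matrix. Let $\Mat(X)$ consist of $\Codim_N(X)$ and the equations
\begin{align*}
T_0&\doteq(p_{2,1},\ldots,p_{2,N}),\\
T_j&\doteq(p_{1,j},T_{j-1})*(q_{1,j},U_j)\qquad(1\le j\le N),\\
X&\doteq T_N.
\end{align*}
It has size $O(N)$.

\begin{lemma}\label{lem:mat}
In every solution of $\Mat(X)$, the value of $X$ represents a matrix. Every $N\times N$ matrix over $\FF$ is represented in some solution.
\end{lemma}
\begin{proof}
Let $t_j,u_j$ be the values of $T_j,U_j$ in a solution. Suppose that $v\in\St(t_j)$, $j\ge1$, and $v^1=0$. Then $v\cdot(p_{1,j},t_{j-1})=(p_{1,j},v\cdot t_{j-1})$ is not equivalent to $(q_{1,j},u_j)$, so (\ref{eq:pair}) gives $v\in\St(t_{j-1})$. By iteration, every $v\in\St(t_N)$ with $v^1=0$ lies in $\St(t_0)$, and thus has $v^2=0$.

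Let $R\subseteq W^2$ be the projection of $\St(t_N)$ to the first two blocks. We have just seen that $R$ projects injectively to the first block, so $\dim R\le N$. On the other hand, $\St(t_N)\subseteq R\times W^2$, and $\dim\St(t_N)\ge3N$ by Lemma~\ref{lem:codim}. Hence $\dim R=N$ and $\St(t_N)=R\times W^2$. Thus $R$ is the graph of a linear map defined on all of $W$, and $t_N$ represents its matrix.

Now let $A$ be given. Let $w_1,\ldots,w_N$ be the standard basis of $W$, and put $v_j=(w_j,Aw_j,0,0)$. Define $t_j$ by the equations, choosing $u_j=v_j\cdot t_{j-1}$. Then $t_j=e*(v_j\cdot e)$ for $e=(p_{1,j},t_{j-1})$. The atom $p_{1,j}$ is fixed by $v_1,\ldots,v_{j-1}$ and by $0\times0\times W^2$. By (\ref{eq:grow}) and induction, $\St(t_j)$ contains $0\times0\times W^2$ and $v_1,\ldots,v_j$. So $\St(t_N)\supseteq\{v\mid v^2=Av^1\}$. Lemma~\ref{lem:codim} completes the solution, and by the first part the inclusion is an equality. \qed
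\end{proof}

\begin{example}
Let $N=1$, and omit the second index of the atoms. Then $X$ has the form $(p_1,p_2)*(q_1,U_1)$. For $U_1\mapsto p_2$ it is invariant under $(p_1~q_1)$ and represents the matrix $0$. For $U_1\mapsto q_2$ it is invariant under $(p_1~q_1)(p_2~q_2)$ and represents the matrix $1$. For general $N$, the single variable $U_j$ chooses a whole column.
\end{example}

The third construction imposes a fixed linear condition.

\begin{lemma}\label{lem:parity}
For every nonempty $J\subseteq I$ there is a solvable problem of size $O(|J|)$ with a variable $P$ such that $\St(P\rho)=\{v\mid\sum_{i\in J}v_i=0\}$ for every solution $\rho$.
\end{lemma}
\begin{proof}
Let $J=\{i_1,\ldots,i_h\}$. Take $P_1\doteq p_{i_1}$, $Q_1\doteq q_{i_1}$, and for $2\le j\le h$
\[
P_j\doteq(p_{i_j},P_{j-1})*(q_{i_j},Q_{j-1}),\qquad Q_j\doteq(p_{i_j},Q_{j-1})*(q_{i_j},P_{j-1}).
\]
These equations define all values up to $\sim$. By (\ref{eq:pair}) and induction, $P_j\rho\not\sim Q_j\rho$. The two right sides are interchanged if we exchange $p_{i_j}$ with $q_{i_j}$, and also if we exchange $P_{j-1}$ with $Q_{j-1}$. By induction, $v$ therefore fixes the classes of $P_j\rho$ and $Q_j\rho$ if $v_{i_1}+\cdots+v_{i_j}=0$, and exchanges them otherwise. Take $P=P_h$. \qed
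\end{proof}

\subsection{The Translation}

\begin{theorem}\label{thm:matrix}
A matrix system of size $S$ can be translated in time $\tO(S)$ into a simple letrec unification problem of size $O(S)$ that is solvable iff the system is. The same holds with nominal C-unification, using one commutative symbol, as the target.
\end{theorem}
\begin{proof}
For every unknown $A$, take a variable $X_A$ and include $\Mat(X_A)$. For every constant $D$, apply Lemma~\ref{lem:parity} to the $N$ rows of the condition $v^2=Dv^1$, and let $s_D$ be the tuple of the resulting variables. Its value represents $D$. The cost is $O(N)$ plus a constant for each one in $D$. In the same way we obtain a tuple $s_+$ whose value has the stabilizer $\{v\mid v^2+v^3+v^4=0\}$.

Each constraint is translated into a test:
\[
\begin{array}{l@{\qquad}l}
A=D: & \Codim_{N}\bigl((X_A,s_D)\bigr),\\[1mm]
BA=C: & \Codim_{2N}\bigl((X_A,X_B^{23},X_C^{13})\bigr),\\[1mm]
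A+B=C: & \Codim_{3N}\bigl((X_A,X_B^{13},X_C^{14},s_+)\bigr).
\end{array}
\]
Suppose that the values of $X_A,X_B,X_C$ represent matrices $A,B,C$. By (\ref{eq:move}), the stabilizers of the three tuples are, with $x,y,y'$ ranging over $W$,
\begin{align*}
&\{(x,Ax,y,y')\mid (A+D)x=0\},\\
&\{(x,Ax,Cx,y)\mid (BA+C)x=0\},\\
&\{(x,Ax,Bx,Cx)\mid (A+B+C)x=0\}.
\end{align*}
Their codimensions are $N+\mathrm{rank}(A+D)$, $2N+\mathrm{rank}(BA+C)$ and $3N+\mathrm{rank}(A+B+C)$. By Lemma~\ref{lem:codim}, each test can be solved iff its constraint holds. By Lemma~\ref{lem:mat}, the whole problem is solvable iff the matrix system is. Its size is $O(S)$. The argument used only (\ref{eq:pair}) and the compatibility of $*$ with permutations, so it also applies when $*$ is a commutative function symbol.

It remains to make the letrec problem simple. First, name the arguments of every $*$ by new variables. Second, replace the constraints $c\#X$ and $c'\#X$ by the equivalent equation $\lambda c.X\doteq\lambda c'.X$. Third, replace each suspension $\pi\cdot X$, where $\dom(\pi)=\{a_1,\ldots,a_h\}$, by a new variable $Y$, and add
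\[
\lambda a_1.\ldots\lambda a_h.X\doteq\lambda\pi(a_1).\ldots\lambda\pi(a_h).Y.
\]
No atom of $\dom(\pi)$ is free in an instance of the left side, so this instance is equivalent to its image under $\pi$. Hence the equation says exactly that $Y\rho\sim\pi\cdot(X\rho)$. Finally, merge all equations into one equation between tuples. These steps increase the size by a constant factor. The output is produced by scanning the system with a few counters, in time $\tO(S)$. \qed
\end{proof}

\section{Computations as Matrix Equations}

We first describe a computation by a few operations on long bit vectors. Then we store each vector in a matrix whose dimension is little more than the square root of the vector's length.

\subsection{Vector Systems}

A {\em vector of order $\ell$} is a function $f:\{0,\ldots,2^\ell-1\}\to\FF$. We write $+$ and $\odot$ for the pointwise sum and product, and $\mathbf 1$ for the all-one vector. For $0\le i<\ell$, let $\bit_i(t)$ be bit $i$ of $t$, and let $(\flip_if)(t)=f(t\oplus2^i)$, where $\oplus$ is bitwise exclusive or. A binary word $w$ with $|w|\le2^\ell$ denotes the vector obtained by appending zeros.

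\begin{definition}
A {\em vector system} of order $\ell$ is a finite set of constraints
\[
f+g=h,\quad f\odot g=h,\quad g=\flip_if,\quad f=\mathbf 1,\quad f=\bit_i,\quad f=w
\]
on unknown vectors of order $\ell$. The words $w$ are its {\em explicit words}.
\end{definition}

\begin{lemma}\label{lem:run}
Let $L\in\NTIME(n^k)$, $k\ge1$. There is a constant $C$ with the following property. Given an input $x$ of length $n\ge2$ and $\ell=O(\log n)$ with $2^\ell\ge Cn^k$, one can compute in time $\tO(n)$ a vector system of order $\ell$ that is solvable iff $x\in L$. It has $\ell^{O(1)}$ constraints, and its explicit words have total length $O(n)$.
\end{lemma}
\begin{proof}
With a constant-factor slowdown, a machine for $L$ can be given the following form. Its tapes are one-way infinite and initially blank. In step $t=0,1,\ldots$ it receives the symbol $\xi_t$ at position $t$ of $x\Box\Box\cdots$, which allows it to copy $x$ to a tape. Each step reads, writes and moves on a single tape, determined by the state. Once it accepts, it can stay in the accepting state forever. Choose $C$ so that it runs for fewer than $Cn^k$ steps before accepting. If $\Box$ is coded by zeros, the sequence of the $\xi_t$ is given by $O(1)$ explicit words of length $n$.

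A {\em table} is a list of $O(\ell)$ unknown vectors, its columns. Its row $t$ is the list of their values at $t$. Two kinds of conditions can be expressed by $\ell^{O(1)}$ constraints.

(a) {\em For every $t$, a given Boolean circuit of size $\ell^{O(1)}$ accepts the input consisting of $t$, $\xi_t$, row $t$ and row $t+1\bmod 2^\ell$.} A circuit is evaluated at all $t$ simultaneously, using one unknown per gate and the operations $+$, $\odot$, $\mathbf 1$. Its output is equated with $\mathbf 1$. The vectors $\bit_i$ supply $t$. To supply the next row, let $g_i(t)=1$ iff $t$ and $t+1\bmod2^\ell$ differ exactly in the bits $0,\ldots,i$. A small circuit computes $g_i$ from $t$. For a column $f$, the vector $\sum_{i<\ell}g_i\odot(\flip_0\cdots\flip_if)$ has the value $f(t+1\bmod2^\ell)$ at $t$.

(b) {\em One table arises from another by permuting the rows.} A layer in direction $i$ is a permutation that exchanges some of the pairs $\{t,t\oplus2^i\}$ and fixes all other points. Every permutation of $\{0,\ldots,2^\ell-1\}$ is a product of $2\ell-1$ layers, in the directions $\ell-1,\ldots,1,0,1,\ldots,\ell-1$ \cite{Ben65}. A layer is described by an unknown $h$ with $h=\flip_ih$, and it turns each column $f$ into $f+h\odot(f+\flip_if)$.

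We use two tables. Row $t$ of the first holds the time $t$, a state, the head positions, an address, a symbol read and a symbol written. By (a) we require the following. The time field is correct, and the address consists of the active tape and its head position. The first row has the initial state and head positions. The last row has the accepting state. For $t<2^\ell-1$, some transition for the state, $\xi_t$ and the symbol read in row $t$ yields the symbol written in row $t$, and the state and head positions in row $t+1$.

By (b), the second table is a row permutation of the first. By (a), we require that it is strictly increasing in the lexicographic order on (address, time). We also require that each of its rows reads the symbol written by the preceding row if that row exists and has the same address, and reads a blank otherwise. Such a second table exists iff every step in the first table reads the current content of its cell. So the system is solvable iff the machine accepts $x$. The circuits consist of comparisons, increments and fixed finite functions, and can be constructed in time $\ell^{O(1)}$. \qed
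\end{proof}

\subsection{Storing Vectors in Matrices}

The obstacle is that vector systems need the pointwise product, whereas Theorem~\ref{thm:matrix} provides the matrix product. The following known construction \cite{RS78} connects the two.

\begin{lemma}\label{lem:triples}
For every $0<\delta<1$ there are $m\ge2$, a power of two $r\ge m^{2-\delta}$, and triples $(\alpha_s,\beta_s,\gamma_s)\in\{0,\ldots,m-1\}^3$ for $0\le s<r$, such that
\begin{equation}\label{eq:triples}
\alpha_s=\alpha_u,\quad\beta_s=\beta_t,\quad\gamma_t=\gamma_u\quad\text{together imply}\quad s=t=u.
\end{equation}
\end{lemma}
\begin{proof}
By \cite{Beh46}, there are sets $B\subseteq\{0,\ldots,h-1\}$ of size $h^{1-o(1)}$ in which $b+b'=2b''$ implies $b=b'=b''$. Let $m=3h$, and take the $m^{2-o(1)}$ triples $(x,x+b,x+2b)$ with $0\le x<h$ and $b\in B$. If $s,t,u$ correspond to $(x,b),(x',b'),(x'',b'')$, the premises read $x=x''$, $x+b=x'+b'$ and $x'+2b'=x''+2b''$. They give $b+b'=2b''$, hence $b=b'=b''$ and $x=x'=x''$. Choose $h$ large, and discard at most half of the triples to reach a power of two. \qed
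\end{proof}

Fix $\delta$, $m$, $r$ and the triples. They are constants in the next lemma.

\begin{lemma}\label{lem:pack}
Consider a vector system of order $\ell=d\log_2r$, $d\geq 1$ an integer, with $z$ constraints and explicit words of total length $y$. It can be translated into a matrix system of dimension $N=m^d\le2^{\ell/(2-\delta)}$ and size $O(dzN+y)$ that is solvable iff the vector system is. The translation takes time $\tO(dzN+y)$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the algebra of $m\times m$ matrices over $\FF$, with matrix units $E_{ij}$. The Kronecker product identifies $\mathcal M^{\otimes d}$ with the algebra of $N\times N$ matrices. A {\em product map} is a map $\theta_1\otimes\cdots\otimes\theta_d$, where each $\theta_j:\mathcal M\to\mathcal M$ is linear.

For a product map $\Theta$, the relation $B=\Theta(A)$ can be expressed with auxiliary unknowns by $O(d)$ constraints, whose constants have at most $N$ ones each. Indeed, the map $A\mapsto E_{i'i}AE_{jj'}$ sends $E_{ij}$ to $E_{i'j'}$ and all other units to zero. So every linear map on $\mathcal M$ is a sum of at most $m^4$ such maps. Applied to one factor of $\mathcal M^{\otimes d}$, it becomes a sum of at most $m^4$ maps $A\mapsto DAD'$, where $D$ and $D'$ are Kronecker products of one matrix unit with identity matrices. We treat the $d$ factors one after another.

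Put $F_s=E_{\alpha_s\beta_s}$, $G_s=E_{\beta_s\gamma_s}$ and $H_s=E_{\alpha_s\gamma_s}$. The $F_s$ are pairwise distinct by (\ref{eq:triples}) with $u=t$, and the $H_s$ are pairwise distinct by (\ref{eq:triples}) with $t=s$. Write each $t<2^\ell=r^d$ in base $r$, with digits $t_1,\ldots,t_d$, and define
\[
\enc(f)=\sum_t f(t)\,F_{t_1}\otimes\cdots\otimes F_{t_d}.
\]
This map is linear and injective. Define linear maps on $\mathcal M$ by
\[
\theta(F_s)=F_s,\qquad\varphi(F_s)=G_s,\qquad\psi(H_s)=F_s\qquad(0\le s<r),
\]
where each map sends the remaining matrix units to zero.

For every unknown vector $f$, take an unknown matrix $A_f$ and require $A_f=\theta^{\otimes d}(A_f)$. This says exactly that $A_f$ is in the image of $\enc$. It remains to express each vector constraint in terms of the encodings. Sums are translated into sums.

For products, note that $F_sG_t$ is $E_{\alpha_s\gamma_t}$ if $\beta_s=\beta_t$, and is zero otherwise. By (\ref{eq:triples}), it equals some $H_u$ only when $s=t=u$. Hence $\psi(F_s\,\varphi(F_t))$ is $F_s$ for $s=t$, and is zero for $s\ne t$. Kronecker products are multiplied factor by factor, so bilinearity gives
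\[
\enc(f\odot g)=\psi^{\otimes d}\bigl(\enc(f)\cdot\varphi^{\otimes d}(\enc(g))\bigr).
\]

Since $r$ is a power of two, $\flip_i$ changes a single digit by an involution $\iota$ of $\{0,\ldots,r-1\}$. On encodings it is a product map, which sends $F_s$ to $F_{\iota(s)}$ in that factor and is the identity in the others.

The vectors $\mathbf 1$ and $\bit_i$ have the form $t\mapsto\prod_jf_j(t_j)$. The encoding of such a vector is $\bigotimes_j\sum_sf_j(s)F_s$, which is the image of the constant $E_{00}\otimes\cdots\otimes E_{00}$ under a product map. Finally, the encoding of an explicit word $w$ has at most $|w|$ ones, and we use it as a constant.

Thus each vector constraint and each unknown costs $O(d)$ matrix constraints, which gives the size bound. The positions of the ones in the constants are computed digit by digit and then sorted by rows, which gives the time bound. \qed
\end{proof}

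\section{Hardness of Nominal Letrec Unification}

\begin{theorem}\label{thm:compress}
Let $k\ge2$, $\eps>0$ and $L\in\NTIME(n^k)$. Then $L$ reduces in time $O(n^{k/2+\eps})$ to the solvability of simple letrec unification problems, and also to nominal C-unification with one commutative symbol.
\end{theorem}
\begin{proof}
By increasing $k$ and decreasing $\eps$ slightly, we may assume that $k$ is rational. Choose $0<\delta<1$ with $k/(2-\delta)<k/2+\eps$, and fix the data of Lemma~\ref{lem:triples}. On an input of length $n$, take the least multiple $\ell$ of $\log_2r$ with $2^\ell\ge Cn^k$, so that $2^\ell=O(n^k)$. Lemmas~\ref{lem:run} and~\ref{lem:pack} give a matrix system of dimension $N=O(n^{k/(2-\delta)})$ and size $O(n)+N(\log n)^{O(1)}$. Apply Theorem~\ref{thm:matrix}. The total time is $\tO(n+N)$, which is $O(n^{k/2+\eps})$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eps>0$, neither the set of solvable nominal letrec unification problems nor the set of unsolvable ones is in $\NTIME(n^{2-\eps})$. This holds already for simple problems. It also holds for nominal C-unification with one commutative symbol, and on random access machines with logarithmic cost.
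\end{theorem}
\begin{proof}
We may assume $\eps<1$. By Theorem~\ref{thm:compress}, every $L\in\NTIME(n^2)$ reduces to the problem in time $O(n^{1+\eps/4})$, and this also bounds the length of the output. Note that $(1+\eps/4)(2-\eps)<2-\eps/2$.

If solvability were in $\NTIME(n^{2-\eps})$, composition with the reduction would give $\NTIME(n^2)\subseteq\NTIME(n^{2-\eps/2})$. This contradicts the hierarchy theorem.

If unsolvability were in $\NTIME(n^{2-\eps})$, then the complement of every $L\in\NTIME(n^2)$ would be in $\NTIME(n^{2-\eps/2})\subseteq\NTIME(n^2)$. Applying this twice gives the same contradiction.

An algorithm on a random access machine can be moved to a Turing machine at the cost of a polylogarithmic factor, which is absorbed by decreasing $\eps$. \qed
\end{proof}

{\em Plain letrec matching} \cite[Sect.~5]{SKLV16} is the special case of unification in which all right sides are ground, there are no suspensions or freshness constraints, and expressions are written as trees. It is NP-complete, so it is equivalent to unification under polynomial reductions. The next result shows that such a reduction has to take nearly quadratic time.

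\begin{corollary}\label{cor:separation}
For no $\eps>0$ is there an $O(n^{2-\eps})$-time reduction from nominal letrec unification, or from nominal C-unification, to SAT or to plain letrec matching.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, it suffices that both targets are in nondeterministic time $\tO(n)$. For SAT see \cite{Sch78}. In a solution of a matching problem, each instantiated left side has as many symbols as its right side. After renaming, all atoms have names of $O(\log n)$ bits. A random access machine guesses the solution and builds the instantiated left sides, rejecting if they become too large. It guesses an order for the bindings of each letrec in them. Then it replaces, on both sides, every bound atom by the position of its binder, and compares the results. This takes time $\tO(n)$. \qed
\end{proof}

\section{Upper Bounds}

To see how much room is left, we give explicit upper bounds for arbitrary letrec unification problems. As in \cite{SKLV16}, the nondeterministic algorithm describes the symmetries of a variable by generators of a permutation group.

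Take a problem of size $S$, and let $G$ be the group of all permutations of its atoms, so that $|G|\le S!$. Introduce a new variable for every occurrence of a subexpression that is not a variable. We obtain $O(S)$ variables, constraints $a\#X$, equations $X\doteq\pi\cdot Y$ with $\pi\in G$, and {\em definitions} $X\doteq e$. In a definition, $e$ is an atom, or an application, abstraction or letrec whose immediate subexpressions are variables. Each variable has at most one definition.

A {\em candidate} assigns to every undefined variable either $\nil$ or a suspension $\pi\cdot Y$, where $\pi\in G$ and $Y$ is defined, such that no cycle arises together with the definitions. It determines a ground substitution $\rho$. For each variable $X$ it also determines an expression $e_X$ with $X\rho=e_X\rho$: this is $\nil$, or the definition of $X$, or $\pi$ applied to the definition of $Y$.

A {\em statement} is a triple $(X,\pi,Y)$ with $\pi\in G$. It is {\em true} under a ground substitution $\rho$ if $X\rho\sim\pi\cdot(Y\rho)$. Applying the decomposition criterion once to $e_X$ and $\pi\cdot e_Y$, with some choice of $\kappa$ and $\tau$, gives a {\em decomposition} of the statement. Since $\tau\in G$, it consists of freshness conditions on variables and of one statement for each immediate subexpression of $e_X$.

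\begin{lemma}\label{lem:candidate}
Every solvable problem is solved by a candidate.
\end{lemma}
\begin{proof}
Let $\rho_0$ be a solution. Call $X$ {\em rigid} if some statement $(X,\pi,Y)$ with $Y$ defined is true under $\rho_0$. Assign such a $\pi\cdot Y$ to each undefined rigid variable, and $\nil$ to the other undefined variables. The height of the $\rho_0$-value decreases along definitions. It is preserved along the assigned suspensions, which lead to defined variables. So there is no cycle, and we get a candidate with substitution $\rho$. For rigid $X$ we have $X\rho_0\sim e_X\rho_0$. Induction on the height gives $\FA(X\rho)\subseteq\FA(X\rho_0)$ for all $X$.

We show by induction on the height of $X\rho_0$ that every statement $(X,\pi,Y)$ true under $\rho_0$ is true under $\rho$. Either both variables are rigid or neither is. If neither is, both have the $\rho$-value $\nil$. If both are, some decomposition holds under $\rho_0$. Its freshness conditions hold under $\rho$ by the inclusion above, and its statements hold under $\rho$ by induction. This proves the claim. Hence $\rho$ satisfies the equations $X\doteq\pi\cdot Y$, as well as the freshness constraints and the definitions. \qed
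\end{proof}

\begin{theorem}\label{thm:upper}
Nominal letrec unification problems of size $S$ and length $n$ can be decided in deterministic time $\tO(n)+2^{O(S^2\log S)}$, and in nondeterministic time $\tO(n+S^4)$.
\end{theorem}
\begin{proof}
First rename atoms and variables to short names. There are $2^{O(S^2\log S)}$ candidates. For a given candidate, the heights and the free atoms of all values are computed bottom-up in time $\tO(S^3)$, which decides all freshness conditions. There are $2^{O(S\log S)}$ statements, each with $2^{O(S\log S)}$ decompositions. Tabulating their truth values by increasing height gives the deterministic bound.

For the nondeterministic bound we use the doubling argument of \cite{BS84}. Every finite group $H$ has a list of at most $\log_2|H|$ elements such that $H=K^{-1}K$, where $K$ is the set of products of sublists. Indeed, as long as some $g\notin K^{-1}K$ exists, appending it to the list doubles $|K|$.

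Guess a candidate. For each variable $X$, guess $\sigma_X\in G$ and a representative $R(X)$. This is a variable whose value has the same height, and which is either defined or assigned $\nil$. For each representative $R$, guess a list of at most $\log_2S!$ elements of $G$. The {\em basic} statements are all $(X,\sigma_X,R(X))$, and all $(R,g,R)$ with $g$ in the list of $R$. To {\em certify} a statement $(X,\pi,Y)$, check that $R(X)=R(Y)$, and that $\sigma_X^{-1}\pi\sigma_Y=u^{-1}u'$ for two guessed products $u,u'$ of sublists of the list of $R(X)$. The algorithm guesses a decomposition of every basic statement. It checks all freshness conditions, and it certifies the statements in these decompositions and the equations $X\doteq\pi\cdot Y$ of the problem.

A certified statement follows from basic statements of the same height. A basic statement follows from certified statements of smaller height. So if all checks succeed, the candidate is a solution. Conversely, given a candidate that is a solution, choose one representative in each class of variables related by true statements. For each representative $R$, choose the list above for the group of all $g$ such that $(R,g,R)$ is true. With true basic statements and true decompositions, all checks can be passed.

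The expressions $e_R$ of the representatives have $O(S)$ immediate subexpressions in total, and those of all variables have $O(S^2)$. Hence $O(S^2\log S)$ statements are certified. Each needs $O(S\log S)$ compositions of permutations of at most $S$ atoms. The total time is $\tO(S^4)$. \qed
\end{proof}

\begin{corollary}\label{cor:search}
\begin{enumerate}
\item If nominal letrec unification is in $\DTIME(2^{O(n^{2-\eps})})$ for some $0<\eps<1$, then $\NTIME(n^2)\subseteq\DTIME(2^{O(n^{2-\eps/2})})$.
\item Let $k\geq 2$ and $0<\gamma<k/2$. If every language in $\NTIME(n^k)$ has a polynomial-time reduction to letrec unification problems of size $O(n^\gamma)$, then $\NTIME(n^k)\subseteq\DTIME(2^{O(n^{k'})})$ for some $k'<k$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, use the reduction in the proof of Theorem~\ref{thm:lower}. For the second, use Theorem~\ref{thm:upper} and any $k'$ with $2\gamma<k'<k$. \qed
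\end{proof}

Both conclusions would save a polynomial factor in the exponent of exhaustive search. We do not know how to refute them, so this corollary, unlike Theorem~\ref{thm:lower}, gives only conditional evidence of optimality.

\section{Conclusion and Future Research}

Fixpoint equations allow a letrec unification problem to describe a nondeterministic computation of nearly quadratic length. Hence no algorithm, deterministic or not, decides all these problems in time $O(n^{2-\eps})$, and the same holds for nominal C-unification.

The exponent of the nondeterministic time complexity of letrec unification lies between $2$ and $4$, and its exact value remains open. Another question is whether the loss of $n^\eps$ in the lower bound, which arises in Lemma~\ref{lem:pack}, can be reduced to a polylogarithmic factor.

\end{document}
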